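\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{\textbf{Primal Newton Acceleration at the Optimal Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doikov's primal accelerated Newton method minimizes a convex function with Lipschitz Hessian at the rate $O(1/k^3)$, under a restriction on its step sizes. We remove this restriction. Our method keeps the momentum recursion, takes no extragradient step, and satisfies the accelerated estimate for every schedule of weights. The schedule affects only the number of additional Newton solves. A predetermined schedule gives the optimal rate $O(1/k^{7/2})$ with at most $(1+\delta)k$ solves in $k$ iterations, for any fixed $\delta>0$. Every smaller exponent is attained with $k+o(k)$ solves. These results hold for composite problems in an arbitrary norm, with Bregman subproblems solved to constant relative accuracy. We also obtain the optimal complexity without knowing any problem constant, and give a randomized optimal method that retains only two primal points between iterations. Finally, we show that without the additional solves no predetermined coefficients improve the exponent~$3$.
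\end{abstract}

\section{Introduction}

Suppose that $f:\R^n\to\R$ is convex, its Hessian is $L$-Lipschitz, and the starting point $x_0=y_0$ lies within distance $R$ of a minimizer. Doikov~\cite{doikov} recently analyzed the recursion
\begin{equation}\label{Plain}
x_{k+1}=y_k-\bigl(\nabla^2f(y_k)+\tfrac1{\alpha_k}I\bigr)^{-1}\nabla f(y_k),
\qquad
y_{k+1}=x_{k+1}+\beta_k(x_{k+1}-x_k).
\end{equation}
It is \emph{primal}: one Newton solve determines both the new iterate and the momentum, and no separate gradient step moves a prox center. The coefficients are generated in advance from weights $a_k>0$ with partial sums $A_k$. The main theorem of~\cite{doikov} gives $f(x_k)-f^\star\le R^2/(2A_k)$, provided that
\begin{equation}\label{Restriction}
\frac{a_{k+1}^3}{A_{k+1}^2}\le\frac1{LR}.
\end{equation}
This condition limits the guarantee to $O(LR^3/k^3)$ and requires a bound on $LR$. Whether a comparably simple scheme can reach the optimal exponent $7/2$, or adapt to $L$ and $R$, is left open there.

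We obtain the same estimate without~\eqref{Restriction}. In the Euclidean case, a regular iteration of our method is, with $\rho_0=0$,
\begin{equation}\label{Ours}
\boxed{
\begin{aligned}
x_{k+1}&=y_k-\bigl(\nabla^2f(y_k)+\tfrac1{\alpha_k}I\bigr)^{-1}\bigl(\nabla f(y_k)+\omega_k\rho_k\bigr),\\
y_{k+1}&=x_{k+1}+\beta_k(x_{k+1}-x_k),\\
\rho_{k+1}&=\nabla f(x_{k+1})-\nabla f(y_k)-\nabla^2f(y_k)(x_{k+1}-y_k).
\end{aligned}}
\end{equation}
Thus the Taylor remainder of one step enters the right-hand side of the next linear system. The step is kept if $4\alpha_k\|\rho_{k+1}\|\le\|x_{k+1}-y_k\|$. Otherwise it is repaired by further Newton solves, and the schedule stays as it was. Table~\ref{Table} compares the outcome with earlier methods.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllcc}
\toprule
Method & Setting & Weights & Dual step & Exponent\\
\midrule
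Primal Newton~\cite{doikov} & any norm, composite & predetermined & no & $3$\\
Kovalev, Gasnikov~\cite{kg} & Euclidean & predetermined & yes & $7/2$\\
Damped acceleration~\cite{carmon,agafonov} & Euclidean & parameter-free & yes & $7/2$\\
Contreras et al.~\cite{contreras} & general norms & data-dependent & yes & $7/2$\\
\midrule
\textbf{Theorems~\ref{Main} and~\ref{Random}} & any norm, composite & predetermined & no & $7/2$\\
\textbf{Theorem~\ref{Free}} & any norm, composite & parameter-free & no & $7/2$\\
\bottomrule
\end{tabular}
\caption{Accelerated second-order methods. A dual step is a separate extragradient or mirror update of the prox center.}
\label{Table}
\end{table}

\paragraph{Related Literature.}
The exponent $3$ was first reached by Nesterov~\cite{nesterov}. Monteiro and Svaiter~\cite{ms} obtained $7/2$ at the cost of a search in each iteration, and the resulting logarithm was removed in~\cite{kg,carmon}. In Euclidean space this exponent is optimal for deterministic methods~\cite{ass} and for randomized ones~\cite{dorn}. Recent work treats inexact Hessians~\cite{chen,agafonov} and stochastic problems with constraints~\cite{agafonov2}. In particular, the parameter-free method of~\cite{agafonov} solves unconstrained Euclidean problems with a bounded average number of linear systems per iteration, up to lower-order terms. General norms are treated in~\cite{contreras}, using proximal steps regularized by a power of the norm. These optimal methods all descend from the extragradient construction of~\cite{ms}. The method of~\cite{doikov}, like ours, descends from the contracting proximal framework~\cite{contracting}.

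We use several known ideas. Fixing the weights and amortizing the inner work against the squared step lengths is due to Kovalev and Gasnikov~\cite{kg}, whose method is the closest optimal one to ours. Passing a Taylor remainder to the next step is the optimistic correction of Jiang and Mokhtari~\cite{jm} for saddle point problems, which has its origin in~\cite{popov}. Our repair procedure ends with damped proximal Newton steps, as in~\cite{lss}. Our randomized variant is motivated by the unbiased proximal estimators of~\cite{asi,recapp} and uses random truncation in the spirit of~\cite{rg}. It makes the optimality residual unbiased, rather than the proximal point, which lets it handle constraints and Bregman divergences.

\paragraph{Contributions.}
The exponent $7/2$ itself is known. We show that a primal method attains it, in the full composite and Bregman setting of~\cite{doikov} and with subproblems of the same form. We know of no earlier primal method with this rate, even in Euclidean space.

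Sections~\ref{SecParam} and~\ref{SecStep} describe and analyze one iteration. Section~\ref{SecRate} proves the main theorem. If the left-hand side of~\eqref{Restriction} exceeds the right-hand side by a factor of at most $M$, the accelerated estimate still holds, and all repairs together cost $O(M^2)$ operations. The method is deterministic. Compared with~\eqref{Plain}, it uses a second gradient in each iteration, and function values during repairs.

Section~\ref{SecFree} gives the complexity $O((LR^3/\varepsilon)^{2/7})$, up to an additive initialization cost, with no knowledge of $L$, $R$ or $\varepsilon$.

One may view the term $\omega_k\rho_k$ as a delayed dual correction. Section~\ref{SecRandom} removes it, together with the second gradient, by randomization. The resulting method is optimal in expectation, and all but a prescribed expected fraction of its iterations are exactly~\eqref{Plain}.

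Section~\ref{SecLower} shows that neither~\eqref{Plain} nor~\eqref{Ours} can improve on $1/k^3$ with predetermined coefficients and no repairs.

\section{Algorithm Reparametrization}\label{SecParam}

We work from the outset in a finite-dimensional space with an arbitrary norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The problem is
\[
\min_x\ \bigl[F(x):=f(x)+\psi(x)\bigr],
\]
where $\psi$ is proper, closed and convex, with $X=\dom\psi$. The function $f$ and a distance function $d$ are convex and differentiable on an open convex set containing the closure of $X$, and $f$ is twice differentiable there. On $X$, the Hessian of $f$ is $L$-Lipschitz in the induced operator norm, with $L>0$, and
\[
B(v;u):=d(u)-d(v)-\la\nabla d(v),u-v\ra\ \ge\ \tfrac12\|u-v\|^2 .
\]
We assume that a minimizer $x^\star$ exists, write $F^\star=F(x^\star)$, and let $R>0$ satisfy $R^2\ge2B(x_0;x^\star)$. The notation $O(\cdot)$ hides absolute constants in all statements below.

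The weights and points are organized as in~\cite{doikov}. Set $v_0=x_0\in X$, $A_0=0$, and
\begin{equation}\label{Triangles}
A_{k+1}=A_k+a_{k+1},\qquad
\gamma_k=\frac{a_{k+1}}{A_{k+1}},\qquad
x_{k+1}=\gamma_kv_{k+1}+(1-\gamma_k)x_k .
\end{equation}
We add a linear term to the contracted subproblem. Starting from $e_0=0$, define
\begin{equation}\label{Sub}
\begin{aligned}
g_k(u)&=A_{k+1}f\bigl(\gamma_ku+(1-\gamma_k)x_k\bigr),\\
h_k(u)&=g_k(u)+a_{k+1}\psi(u)+B(v_k;u)+\la e_k,u\ra .
\end{aligned}
\end{equation}
The function $h_k$ is $1$-strongly convex, and $\nabla^2g_k$ is Lipschitz on $X$ with constant
\[
\ell_k=L\,\frac{a_{k+1}^3}{A_{k+1}^2}=L\gamma_k^3A_{k+1}.
\]
Call a pair $(u,r)$ \emph{acceptable} if
\begin{equation}\label{Accept}
\boxed{\ r\in\partial h_k(u),\qquad \|r\|_*\le\tfrac14\|u-v_k\|.\ }
\end{equation}
Iteration $k$ finds an acceptable pair by the procedure of Section~\ref{SecStep}, sets $(v_{k+1},e_{k+1})=(u,r)$, and applies~\eqref{Triangles}.

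To recover~\eqref{Ours}, take $\psi=0$, $d=\frac12\|\cdot\|_2^2$ and $y_k=\gamma_kv_k+(1-\gamma_k)x_k$. One Newton step for $h_k$ from $v_k$ solves
\[
\bigl(\gamma_ka_{k+1}\nabla^2f(y_k)+I\bigr)(v_{k+1}-v_k)=-a_{k+1}\nabla f(y_k)-e_k .
\]
Since $x_{k+1}-y_k=\gamma_k(v_{k+1}-v_k)$, this gives~\eqref{Ours} with $a_0:=0$ and
\[
\alpha_k=\frac{a_{k+1}^2}{A_{k+1}},\qquad
\beta_k=\gamma_{k+1}\Bigl(\frac1{\gamma_k}-1\Bigr),\qquad
\omega_k=\frac{a_k}{a_{k+1}},\qquad e_k=a_k\rho_k .
\]

The following inequality is implicit in the proofs of~\cite{doikov}. Write
\[
\Phi_k=A_k\bigl(F(x_k)-F^\star\bigr)+B(v_k;x^\star),\qquad B_k=B(v_k;v_{k+1}).
\]

\begin{lemma}\label{Balance}
If $r\in\partial h_k(v_{k+1})$, then $\Phi_{k+1}+B_k\le\Phi_k+\la r-e_k,v_{k+1}-x^\star\ra$.
\end{lemma}
\begin{proof}
Put $G=g_k+a_{k+1}\psi$. Then $r-e_k+\nabla d(v_k)-\nabla d(v_{k+1})\in\partial G(v_{k+1})$. By the definition of $B$,
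\[
\la\nabla d(v_k)-\nabla d(v_{k+1}),v_{k+1}-x^\star\ra=B(v_k;x^\star)-B(v_{k+1};x^\star)-B_k .
\]
Therefore
\[
G(v_{k+1})+B(v_{k+1};x^\star)+B_k\le G(x^\star)+B(v_k;x^\star)+\la r-e_k,v_{k+1}-x^\star\ra .
\]
Convexity of $\psi$ gives $A_{k+1}F(x_{k+1})\le G(v_{k+1})+A_k\psi(x_k)$. Convexity of $f$ gives $G(x^\star)+A_k\psi(x_k)\le a_{k+1}F^\star+A_kF(x_k)$. Combine the three inequalities.
\end{proof}

In~\cite{doikov} one has $e_k=0$, and the last term is estimated through the distance $\|v_{k+1}-x^\star\|$, which is of order $R$. This is the source of~\eqref{Restriction}. With our choice of $e_k$, summation by parts replaces that distance by a step length.

\section{Properties of One Iteration}\label{SecStep}

We drop the index $k$ in this section. Let $u^\star$ be the minimizer of $h$, and $h^\star=h(u^\star)$. We use three standard facts about a $\mu$-strongly convex function $\varphi$. For $s\in\partial\varphi(u)$ and $s'\in\partial\varphi(u')$,
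\begin{gather}
\varphi(z)\ge\varphi(u)+\la s,z-u\ra+\tfrac\mu2\|z-u\|^2\quad\text{for all }z,\label{SC1}\\
\varphi(u)-\min\varphi\le\tfrac1{2\mu}\|s\|_*^2,\qquad
\mu\|u-u'\|\le\|s-s'\|_*.\label{SC2}
\end{gather}

For $w\in X$, let $m_w$ be obtained from $h$ by replacing $g$ with its second-order Taylor polynomial at $w$. It is again $1$-strongly convex. With $\T_w(u)=\nabla g(u)-\nabla g(w)-\nabla^2g(w)(u-w)$, we have for $u\in X$
\begin{equation}\label{Taylor}
\partial h(u)=\partial m_w(u)+\T_w(u),\quad
\|\T_w(u)\|_*\le\tfrac\ell2\|u-w\|^2,\quad
|h(u)-m_w(u)|\le\tfrac\ell6\|u-w\|^3 .
\end{equation}

For $\mu\ge1$, a \emph{Newton solve} $\mathsf N(w,\mu)$ finds any $u$ and $s$ with
\begin{equation}\label{Solve}
s\in\partial\bigl[m_w+(\mu-1)B(v;\cdot)\bigr](u),\qquad \|s\|_*\le\tfrac\mu8\|u-w\|,
\end{equation}
and returns $u$ and $r=s+\T_w(u)$. Thus
\begin{equation}\label{Residual}
r\in\partial\bigl[h+(\mu-1)B(v;\cdot)\bigr](u),\qquad
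\|r\|_*\le\tfrac\mu8\|u-w\|+\tfrac\ell2\|u-w\|^2 .
\end{equation}
The subproblem in~\eqref{Solve} consists of a convex quadratic and multiples of $\psi$ and $B(v;\cdot)$, as in~\cite{doikov}. In the unconstrained Euclidean case it is one linear system. Our tolerance is linear in the step length, whereas that of~\cite{doikov} is quadratic.

\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\textbf{Finding an acceptable pair.}
\begin{enumerate}
\item For $\mu=1,2,4,\dots$, compute $(u,r)=\mathsf N(v,\mu)$, until $\|r\|_*\le\frac\mu4\|u-v\|$.\\
If this happens for $\mu=1$, return $(u,r)$. Otherwise set $w:=u$.
\item Compute $(u,r)=\mathsf N(w,1)$, and return this pair if it is acceptable. Otherwise put $\Delta=m_w(w)-m_w(u)$, take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with
\[
h\bigl(w+\tau(u-w)\bigr)\le h(w)-\tfrac12\tau\Delta,
\]
set $w:=w+\tau(u-w)$, and repeat Step 2.
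\end{enumerate}
\end{tcolorbox}

The procedure uses neither $L$ nor $R$. An iteration is \emph{regular} if it returns at $\mu=1$. It then costs one solve, one Hessian and two gradients. An \emph{operation} is a solve or an evaluation of $f$, $\nabla f$ or $\nabla^2f$. Operations beyond those of a regular iteration are \emph{extra}.

We first compare Step 1 with an arbitrary acceptable pair. This freedom matters: the analysis will control $B(v_k;v_{k+1})$, which for a general $d$ need not be comparable to $B(v_k;u^\star)$.

\begin{lemma}\label{StepOne}
Let $(\bar u,\bar r)$ be acceptable, $b=\sqrt{2B(v;\bar u)}$ and $q=\ell b$. The loop of Step 1 ends with $\mu=1$ or with $\mu<24q$. Its last point satisfies $h(u)-h^\star\le\mu b^2/2$.
\end{lemma}
\begin{proof}
For the first claim, we show that the test is passed whenever $\mu\ge\max\{1,12q\}$. Let $t=\|u-\bar u\|$, and note that $\|\bar u-v\|\le b$. By~\eqref{SC1} and~\eqref{Solve},
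\[
m_v(\bar u)+\tfrac\mu2b^2\ge m_v(u)-\tfrac\mu8(t+b)t+\tfrac\mu2t^2 .
\]
The vector $\bar r-\T_v(\bar u)\in\partial m_v(\bar u)$ has norm at most $(\frac14+\frac q2)b\le\frac38\mu b$. Hence $m_v(u)\ge m_v(\bar u)-\frac38\mu bt$. Together these inequalities give $3t^2\le4bt+4b^2$, so $t\le2b$. Then $\frac\ell2\|u-v\|\le\frac32q\le\frac\mu8$, and the test holds by~\eqref{Residual}.

Suppose that the loop ends with $\mu\ge2$. Applying~\eqref{SC2} to $h+(\mu-1)B(v;\cdot)$ gives
\[
h(u)+(\mu-1)B(v;u)\le h(\bar u)+\tfrac{\mu-1}2b^2+\tfrac\mu{32}\|u-v\|^2 .
\]
The last term is at most $(\mu-1)B(v;u)$, and $h(\bar u)-h^\star\le b^2/32$ by~\eqref{SC2}. This proves the second claim for $\mu\ge2$. If $\mu=1$, then $\|u-\bar u\|\le\frac14(\|u-v\|+b)$ by~\eqref{SC2}. So $\|u-v\|\le\frac53b$ and $h(u)-h^\star\le\|u-v\|^2/32\le b^2/2$.
\end{proof}

\begin{lemma}\label{StepTwo}
Let $w\in X$, $(u,r)=\mathsf N(w,1)$ and $\Gamma=\ell^2(h(w)-h^\star)$. The update in Step 2 tries $O(\log(2+\Gamma))$ values of $\tau$, and the new value of $\Gamma$ satisfies
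\begin{equation}\label{Decrease}
\Gamma^+\le\Gamma-\tfrac1{32}\min\{\Gamma,\Gamma^{9/16}\}.
\end{equation}
Moreover, if $\Gamma<\frac18$, then $\ell\|u-w\|\le5\sqrt\Gamma$.
\end{lemma}
\begin{proof}
By~\eqref{SC1}, \eqref{SC2} and~\eqref{Solve},
\begin{equation}\label{DeltaBounds}
\Delta\ge\tfrac38\|u-w\|^2,\qquad
h(w)-\min m_w\le\Delta+\tfrac1{128}\|u-w\|^2\le2\Delta .
\end{equation}
If $\Delta=0$ or $\Gamma=0$, then $u=w=u^\star$ and there is nothing to prove. Otherwise put $D=\ell^2\Delta$ and $\chi(t)=\min\{t,t^{3/4}\}$.

Let $t=\min\{1,\Gamma^{-1/4}\}$. Since $\ell\|w-u^\star\|\le\sqrt{2\Gamma}$, convexity of $h$ and~\eqref{Taylor} give
\[
\ell^2\Bigl(h(w)-m_w\bigl(w+t(u^\star-w)\bigr)\Bigr)\ge t\Gamma-\tfrac16t^3(2\Gamma)^{3/2}\ge\tfrac12t\Gamma=\tfrac12\chi(\Gamma).
\]
Thus $D\ge\chi(\Gamma)/4$. Next, convexity of $m_w$, \eqref{Taylor} and~\eqref{DeltaBounds} give, for $\tau\in(0,1]$,
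\[
h\bigl(w+\tau(u-w)\bigr)\le h(w)-\tau\Delta+\tfrac\ell6\tau^3\bigl(\tfrac83\Delta\bigr)^{3/2}
\le h(w)-\tau\Delta\bigl(1-\tau^2\sqrt D\bigr).
\]
Every trial value $\tau\le\frac12D^{-1/4}$ therefore passes, and the chosen one is at least $\min\{1,\frac14D^{-1/4}\}$. Consequently
\[
\Gamma-\Gamma^+\ge\tfrac18\chi(D)\ge\tfrac1{32}\chi(\chi(\Gamma)),
\]
which is~\eqref{Decrease}. As $\Gamma^+\ge0$, we also have $\chi(D)\le8\Gamma$. This bounds the number of trials. For $\Gamma<\frac18$ it gives $D\le8\Gamma$, and so $\ell^2\|u-w\|^2\le\frac83D\le25\Gamma$.
\end{proof}

By concavity, \eqref{Decrease} reduces $\Gamma^{7/16}$ by at least $7/512$ while $\Gamma\ge1$. Afterwards $\Gamma$ decreases geometrically. By Lemma~\ref{StepOne}, Step 1 takes $O(\log(2+q))$ solves and ends with $\Gamma\le q^2/2+12q^3$. Hence Step 1, followed by the updates of Step 2, brings $\Gamma$ below any given positive absolute constant within
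\begin{equation}\label{Work}
O\bigl((1+q)^{21/16}\log(2+q)\bigr)=O(1+q^2)
\end{equation}
operations.

\begin{lemma}\label{Cost}
The procedure terminates. Let $v^+$ be the point it returns, and $q^2=2\ell^2B(v;v^+)$. The iteration is regular if $q\le\frac1{12}$, and in all cases it uses $O(q^2)$ extra operations.
\end{lemma}
\begin{proof}
A regular iteration has no extra operations, so suppose that the first solve fails its test. Let $u$ be its point and $\nu=\ell\|u^\star-v\|$. By~\eqref{Residual}, $\ell\|u-v\|>\frac14$. Since $s\in\partial m_v(u)$ and $-\T_v(u^\star)\in\partial m_v(u^\star)$, inequality~\eqref{SC2} gives
\[
\ell\|u-u^\star\|\le\tfrac18\ell\|u-v\|+\tfrac12\nu^2 .
\]
Hence $\nu+\frac12\nu^2\ge\frac78\ell\|u-v\|>\frac7{32}$, and so $\nu>\frac16$.

Now consider a solve $(u,r)$ in Step 2 with $\Gamma\le1/1600$. Lemma~\ref{StepTwo} gives $\ell\|u-w\|\le\frac18$, so $\ell\|r\|_*\le\frac3{128}<\frac\nu5$. As $\|u-u^\star\|\le\|r\|_*$, we get
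\[
\|u-v\|\ge\|u^\star-v\|-\|r\|_*\ge4\|r\|_* .
\]
This pair is acceptable. Applying~\eqref{Work} with the acceptable pair $(u^\star,0)$ now proves termination.

Finally, apply Lemma~\ref{StepOne} and~\eqref{Work} with the returned pair as $(\bar u,\bar r)$. The loop of Step 1 ended with $2\le\mu<24q$. Therefore $q>\frac1{12}$, and the cost is $O(1+q^2)=O(q^2)$.
\end{proof}

\section{Optimal Rate Analysis}\label{SecRate}

\begin{theorem}\label{Main}
Let the weights $a_k>0$ be arbitrary; they may be chosen during the run. Then, for every $k\ge0$,
\begin{equation}\label{Invariant}
A_k\bigl(F(x_k)-F^\star\bigr)+\frac12B(v_k;x^\star)+\frac38\sum_{i<k}B(v_i;v_{i+1})\ \le\ B(x_0;x^\star).
\end{equation}
There is an absolute constant $C_0\ge1$ such that the iterations in any finite set $I$ together use at most
\begin{equation}\label{Extra}
C_0R^2\max_{k\in I}\ell_k^2
\end{equation}
extra operations. Every iteration with $\ell_kR\le\frac1{20}$ is regular.
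\end{theorem}
\begin{proof}
Define $E_k=\Phi_k-\la e_k,v_k-x^\star\ra+\|e_k\|_*^2$, so that $E_0=B(x_0;x^\star)$. Lemma~\ref{Balance} with $r=e_{k+1}$ can be written as
\[
E_{k+1}+B_k\le E_k-\la e_k,v_{k+1}-v_k\ra-\|e_k\|_*^2+\|e_{k+1}\|_*^2 .
\]
By Young's inequality and~\eqref{Accept},
\begin{align*}
-\la e_k,v_{k+1}-v_k\ra-\|e_k\|_*^2&\le\tfrac14\|v_{k+1}-v_k\|^2\le\tfrac12B_k,\\
\|e_{k+1}\|_*^2&\le\tfrac1{16}\|v_{k+1}-v_k\|^2\le\tfrac18B_k .
\end{align*}
Hence $E_{k+1}+\frac38B_k\le E_k$. Young's inequality also gives
\[
E_k\ge\Phi_k-\tfrac14\|v_k-x^\star\|^2\ge\Phi_k-\tfrac12B(v_k;x^\star),
\]
and~\eqref{Invariant} follows by summation.

In particular, $\sum_k2B_k\le\frac83R^2$. By Lemma~\ref{Cost}, iteration $k$ uses $O(\ell_k^2B_k)$ extra operations, which gives~\eqref{Extra}. If $\ell_kR\le\frac1{20}$, then $2\ell_k^2B_k\le\frac1{150}<\frac1{144}$, and the same lemma shows that the iteration is regular.
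\end{proof}

Condition~\eqref{Restriction} reads $\ell_kR\le1$. Up to a constant, the last assertion thus recovers the regime of~\cite{doikov}, with exactly one solve per iteration. Faster schedules are now allowed as well.

\begin{corollary}\label{Rates}
Let $A_k=\eta k^p$, with any $\eta>0$ and $p\in[3,\frac72]$. For every $k\ge1$,
\[
F(x_k)-F^\star\le\frac{R^2}{2\eta k^p},
\]
and the first $k$ iterations use at most $43^2C_0(\eta LR)^2k^{2p-6}$ extra operations. In particular, for $\delta\in(0,1]$, $p=\frac72$ and $\eta=\sqrt{\delta/C_0}/(43LR)$,
\[
\boxed{\ F(x_k)-F^\star=O\Bigl(\frac{LR^3}{\sqrt\delta\,k^{7/2}}\Bigr)\quad\text{with at most }(1+\delta)k\text{ Newton solves.}\ }
\]
\end{corollary}
\begin{proof}
We have $a_{i+1}\le p\eta(i+1)^{p-1}$. Hence $\ell_i\le p^3\eta L(i+1)^{p-3}\le43\eta Lk^{p-3}$ for $i<k$. Apply Theorem~\ref{Main}.
\end{proof}

For $p<\frac72$ the number of solves is $k+o(k)$. For $p=\frac72$ the total number of oracle calls is $O(k)$, so the rate matches the Euclidean lower bound~\cite{ass}. A poor choice of $\eta$ changes the constants but not the exponents.

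\section{Unknown Problem Constants}\label{SecFree}

By~\eqref{Extra}, expensive repairs can occur only when the weights are already large. The method can therefore tune its weights by counting its own operations.

\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\textbf{Initialization.} Choose any $a>0$. Try $a_1=a,\frac a2,\frac a4,\dots$, making only the first solve each time, until iteration $0$ is regular. Set $N:=2$.

\smallskip
\textbf{Stage} (repeated). Perform $N$ iterations with $a_{k+1}=A_k/(N-1)$, that is, with $\gamma_k=1/N$. If the stage calls for more than $N$ extra operations, interrupt it, discard only the unfinished iteration, and double $N$.
\end{tcolorbox}

\begin{theorem}\label{Free}
For every $\varepsilon>0$, the current iterate of this method satisfies $F(x_k)-F^\star\le\varepsilon$ at all times after the first
\[
O\Bigl(1+\bigl(LR^3/\varepsilon\bigr)^{2/7}+|\ln(aLR)|\Bigr)
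\]
operations.
\end{theorem}
\begin{proof}
The completed iterations form a run covered by Theorem~\ref{Main}. It thus suffices to reach $A_k\ge\bar A:=R^2/(2\varepsilon)$. Since $\ell_0=La_1$, the initialization costs $O(1+|\ln(aLR)|)$ operations and gives $A_1\ge\min\{a,1/(40LR)\}$.

Suppose that a stage with parameter $N$ is interrupted, and let $A$ be the last completed value of $A_k$. Every iteration of that stage, including the unfinished one, has $\ell_k\le2LA/N^3$. Finishing the last iteration would also give a run covered by Theorem~\ref{Main}. Hence $N<4C_0L^2R^2A^2/N^6$ by~\eqref{Extra}, or equivalently
\begin{equation}\label{Interrupt}
A>\bar A\,(N/\bar N)^{7/2},\qquad \bar N:=\bigl(\sqrt{C_0}\,LR^3/\varepsilon\bigr)^{2/7}.
\end{equation}

We count the stages that begin with $A_k<\bar A$. A stage costs $O(N)$ operations, and a completed stage multiplies $A_k$ by $(1-1/N)^{-N}\ge e$. A value $N\ge4$ is used only after an interruption at $N/2$. By~\eqref{Interrupt}, such a value satisfies $N<2\bar N$ and occurs in at most $1+\frac72\ln(2\bar N/N)$ of the counted stages. Summing over powers of two gives
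\[
\sum_{N<2\bar N}N\Bigl(1+\tfrac72\ln\frac{2\bar N}N\Bigr)=O(\bar N).
\]
At most $1+\max\{0,\ln(\bar A/A_1)\}$ counted stages have $N=2$. Since
\[
\bar A/A_1\le(LR^3/\varepsilon)\max\{20,1/(aLR)\},
\]
their cost is also within the stated bound.
\end{proof}

\section{A Variant without Dual Memory}\label{SecRandom}

We now set $e_k=0$ in~\eqref{Sub} for all $k$, so that only $x_k$ and $v_k$ pass from one iteration to the next. The error term of Lemma~\ref{Balance} will be handled by giving the residual mean zero. In this section $L$ is known, the weights are predetermined, and the solves are exact. Write
\[
U_w(c)=\argmin_u\bigl[m_w(u)+\la c,u\ra\bigr],\qquad\theta=\tfrac1{16}.
\]
Computing $U_w(c)$ is one solve. Iteration $k$ is as follows.

\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\begin{enumerate}
\item[(a)] If $\ell\|U_v(0)-v\|\le\theta$, set $w:=v$. Otherwise run the loop of Step 1, let $w$ be its last point, and make the updates of Step 2, ignoring acceptance, until $\ell\|U_w(0)-w\|\le\theta$.
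\item[(b)] Put $u_0=U_w(0)$, $\sigma=\ell\|u_0-w\|$ and $\pi=\sigma^2/(2\theta^2)\le\frac12$. Draw an integer $J\ge0$ with probabilities $p_0=1-\pi$ and $p_j=\pi2^{-j}$ for $j\ge1$.
\item[(c)] For $0\le j<J$, compute $c_{j+1}=\frac{p_j}{p_{j+1}}\T_w(u_j)$ and $u_{j+1}=U_w(c_{j+1})$.\\
Set $v_{k+1}=u_J$ and apply~\eqref{Triangles}.
\end{enumerate}
\end{tcolorbox}

If the first test holds and $J=0$, this is exactly the iteration of~\cite{doikov}.

\begin{theorem}\label{Random}
For any predetermined positive weights and every $k\ge1$,
\[
\E\bigl[A_k\bigl(F(x_k)-F^\star\bigr)+B(v_k;x^\star)\bigr]\le B(x_0;x^\star).
\]
Beyond one gradient, one Hessian and one solve per iteration, the first $k$ iterations use $O(R^2\max_{i<k}\ell_i^2)$ operations in expectation. Consequently, Corollary~\ref{Rates} holds in expectation, with another absolute constant in place of $C_0$.
\end{theorem}
\begin{proof}
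Fix an iteration and condition on the past. Then $w$ is determined, and the formulas in (c) define an infinite sequence $(u_j,c_j)$ that does not depend on $J$. Put $c_0=0$ and
\[
r_j=\T_w(u_j)-c_j\in\partial h(u_j).
\]
If $\sigma=0$, then $J=0$ and $r_0=0$, and only the index $j=0$ is needed below.

\emph{The residual has mean zero.} We claim that, for all $j$,
\begin{equation}\label{Chain}
\ell\|c_j\|_*\le2\theta^2,\qquad
\ell\|u_j-u_0\|\le2\theta^2,\qquad
\ell\|\T_w(u_j)\|_*\le\theta^2 .
\end{equation}
The first bound implies the second by~\eqref{SC2}. The second implies the third, because $\frac12(\theta+2\theta^2)^2\le\theta^2$. The first bound is clear for $j=0$, and $\ell\|c_1\|_*\le\frac2\pi\cdot\frac{\sigma^2}2=2\theta^2$. For $j\ge1$ we have $c_{j+1}=2\T_w(u_j)$, which completes the induction. The following series therefore converge absolutely, and
\[
\E r_J=\sum_{j\ge0}p_j\T_w(u_j)-\sum_{j\ge1}p_{j-1}\T_w(u_{j-1})=0 .
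\]
Moreover,
\begin{equation}\label{Variance}
\ell^2\,\E\|r_J\|_*^2\le\tfrac14\sigma^4+9\pi\theta^4\le5\theta^2\sigma^2\le\tfrac1{16}\sigma^2 .
\end{equation}

\emph{The step length dominates the residual.} We show that
\begin{equation}\label{Move}
\ell^2\,\E B_k\ge\tfrac14\sigma^2 .
\end{equation}
If the first test in (a) holds, this follows from $w=v$ and $p_0\ge\frac12$. Otherwise put $\nu=\ell\|u^\star-v\|$. By~\eqref{SC2} and~\eqref{Taylor}, $\ell\|U_v(0)-u^\star\|\le\nu^2/2$. Thus $\nu+\nu^2/2>\theta$, which implies $\nu\ge\theta-\theta^2/2$. Also $\ell\|u_0-u^\star\|\le\ell\|r_0\|_*\le\theta^2/2$. Together with~\eqref{Chain}, this gives for every $j$
\begin{equation}\label{Far}
\ell\|u_j-v\|\ge\theta-3\theta^2=\tfrac{13}{16}\theta,\qquad
\ell\|r_j\|_*\le3\theta^2=\tfrac3{16}\theta .
\end{equation}
As $\sigma\le\theta$, inequality~\eqref{Move} follows again.

\emph{The invariant.} Lemma~\ref{Balance} and Young's inequality give
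\[
\Phi_{k+1}+\tfrac12B_k\le\Phi_k+\la r_J,v_k-x^\star\ra+\|r_J\|_*^2 .
\]
The right-hand side is bounded uniformly in $J$, so the conditional expectations are finite. The middle term has mean zero, and $\E\|r_J\|_*^2\le\frac14\E B_k$ by~\eqref{Variance} and~\eqref{Move}. Hence $\E\Phi_{k+1}+\frac14\E B_k\le\Phi_k$. Taking full expectations and summing proves the first claim, as well as $\sum_k\E B_k\le2R^2$.

\emph{The cost.} Part (c) uses $O(J)$ operations, and conditionally $\E J=\sigma^2/\theta^2=O(\ell^2\E B_k)$. Part (a) uses additional operations only if its first test fails. In that case~\eqref{Far} shows that $(u_J,r_J)$ is acceptable and that $q=\ell\sqrt{2B_k}\ge\frac{13}{16}\theta$. By Lemma~\ref{StepTwo}, part (a) stops once $5\sqrt\Gamma\le\theta$. By~\eqref{Work}, this takes $O(1+q^2)=O(\ell^2B_k)$ operations. It remains to sum over the iterations.
\end{proof}

\section{A Limit for the Recursion without Repairs}\label{SecLower}

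Fix $L,R>0$ and arbitrary sequences $\alpha_k>0$, $\beta_k\ge0$ and $\omega_k\in\R$, which may depend on $L$ and $R$. Run~\eqref{Ours} on the real line from $x_0=0$, with no test and no repairs. The choice $\omega_k=0$ gives~\eqref{Plain}. Let $W_k$ be the supremum of $f(x_k)-f^\star$ over all convex $f$ with $L$-Lipschitz second derivative and a minimizer in $[0,R]$.

\begin{proposition}\label{Lower}
We have $\limsup_{k\to\infty}k^3W_k\ge LR^3/3072$.
\end{proposition}
\begin{proof}
By rescaling, let $L=R=1$. We may assume that $k^3W_k\le1$ for all large $k$. Denote by $\hat x_k,\hat y_k$ the iterates for the linear function $-x$. They satisfy
\[
0=\hat y_0<\hat x_1\le\hat y_1<\hat x_2\le\cdots .
\]
We use the functions
\[
f(x)=-\varepsilon x+\tfrac16\max\{x-w,0\}^3,
\]
whose minimizer is $w+\sqrt{2\varepsilon}$. As long as all points queried so far are at most $w$, the remainders vanish and the iterates are $\varepsilon\hat x_k$ and $\varepsilon\hat y_k$.

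First take $w=\frac34$ and $\varepsilon=\min\{\frac1{32},\frac1{2\hat x_k}\}$. Then $x_k\le\frac12$, so $W_k\ge\varepsilon/4$. It follows that $\hat y_k\ge\hat x_k\ge k^3/8$ for all large $k$. The ratio $\hat y_k/k$ is then unbounded, so $\hat y_{k-1}\le(1-\frac1k)\hat y_k$ for infinitely many $k$.

Take such a large $k$, and set $\varepsilon=1/(2\hat y_k)\le4/k^3$. One of the intervals $[\varepsilon\hat y_{k-1},\varepsilon\hat x_k]$ and $[\varepsilon\hat x_k,\varepsilon\hat y_k]$ has length $t\ge1/(4k)$. Let $w\le\frac12$ be its left endpoint. In the first case $x_k=w+t$. In the second case $\rho_k=0$ and $y_k=w+t$, so
\[
x_{k+1}=w+t-\frac{t^2/2-\varepsilon}{t+1/\alpha_k}\ge w+\frac t2 .
\]
Thus $x_k$ or $x_{k+1}$ is at least $w+1/(8k)$. For large $k$, this point lies to the right of the minimizer, and the minimizer belongs to $[0,1]$. Therefore
\[
\max\{W_k,W_{k+1}\}\ge f\bigl(w+\tfrac1{8k}\bigr)-f(w)\ge\frac1{3072k^3}-\frac1{2k^4}.\qedhere
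\]
\end{proof}

\section{Discussion}

The exponent $3$ of~\cite{doikov} is sharp for its recursion under any predetermined schedule. Once the Newton residuals are made to cancel, across iterations or in expectation, a sublinear number of additional solves gives every exponent below $7/2$. A small linear number gives $7/2$ itself.

Our bound on the work is amortized, so a single iteration may need many solves. The constant $C_0$ produced by the proof is large, and we have not tried to reduce it or tested the methods numerically. Proposition~\ref{Lower} concerns the current iterate under one infinite schedule. It does not cover schedules tuned to a fixed horizon.

We do not know whether the count $O(k^{2p-6})$ in Corollary~\ref{Rates} is necessary for $3<p<\frac72$. We also do not know whether Theorem~\ref{Random} has a deterministic counterpart with the same cost and no dual memory.

\end{document}
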